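# A Short Lyapunov Proof of Convergence for Discrete-time Bearing-only Circumnavigation with Integral Compensation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper concerns a planar agent that must circle a stationary target of unknown position using sampled bearings. Sui and Deghat proved that, with their integral compensator, the sampled distance converges exponentially to the prescribed radius $d^*$ from every initial estimate and every initial position other than the target. Their hypotheses are $0<\tau_c\le1$ and $0<\tau_\omega<d^*\sqrt{\tau_c(2-\tau_c)}$ for the per-sample radial and tangential gains, $0<k_x<2$ for the estimator gain, and $0<k_\zeta<\tau_c/(2+\tau_c)$ for the compensator gain. We give a shorter, self-contained proof of the full theorem. It consists of one preliminary lemma and a one-step inequality for a Lyapunov function of Volterra type. With the other hypotheses unchanged, the argument extends to $0<k_\zeta<2/(3+\sqrt{1+8/\tau_c})$, a strictly larger range when $\tau_c<1$.**

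***Index Terms*—Bearing-only measurements, circumnavigation, integral control, Lyapunov methods.**

## I. INTRODUCTION

An agent that measures only the direction to a target has to move in order to learn where the target is. In *Bearing-only Target Localization and Circumnavigation* (*BoTLC*), the same motion must also settle on a circle of given radius about the target. Deghat, Shames, Anderson, and Yu [1], [2] solved this problem in continuous time by pairing a projection estimator with radial and tangential feedback.

Sampling changes the outcome. Each straight tangential step carries the agent outward, so the discretized controller settles on a circle that is too large. Sui and Deghat [3], who also survey the earlier discrete-time work, remove this bias by adapting the reference radius. Their main result, [3, Thm. 4.1], establishes exponential convergence of the resulting loop. We know of no other proof of it.

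The adaptation law in [3] is multiplicative, which links it to positive integral control [4] and to population dynamics. Indeed, with exact localization, unit radial gain, and no tangential step, the loop formally reduces to Pielou's delayed logistic equation. Global attractivity is known for that equation [5] and for a generalization of it [6]. This link suggests measuring the reference radius by Volterra's function $x-1-\ln x$ [7]. Lyapunov functions of this type have been used for epidemic models discretized by backward Euler schemes; see, for example, [8]. We combine Volterra's function with the classical passivity argument of adding the storage functions of a plant and an integrator [9, Ch. 6]. These references supply ideas only, and no result from them or from [3] is assumed below.

The paper makes two contributions.

- We prove [3, Thm. 4.1] under its original hypotheses (Asms. 4.1–4.2 and the gain condition (13) below). Convergence follows from a one-step Lyapunov inequality in the original variables, and a single scalar recursion supplies both of the upper bounds needed on the reference radius.
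- The proof uses the gain condition only through the inequality $\limsup_k k_\zeta r_k<d^*/2$, where $r_k$ is the reference radius. Under the same two assumptions, this lets us raise the admissible compensator gain from order $\tau_c$ to order $\sqrt{\tau_c}$ as $\tau_c\to0$.

## II. PRELIMINARIES

### A. Background and Notation

The target is fixed at $\boldsymbol x\in\mathbb R^2$. With sampling interval $T>0$, the agent moves according to

$$\boldsymbol y_{k+1}=\boldsymbol y_k+T\boldsymbol u_k,\qquad k\ge0. \tag{1}$$

Its distance to the target is $d_k:=\|\boldsymbol x-\boldsymbol y_k\|$, and it measures the bearing $\boldsymbol\varphi_k:=(\boldsymbol x-\boldsymbol y_k)/d_k$. Turning $\boldsymbol\varphi_k$ clockwise through a right angle gives $\bar{\boldsymbol\varphi}_k$. The agent keeps an estimate $\hat{\boldsymbol x}_k$ of $\boldsymbol x$, and we write

$$\hat d_k:=\|\hat{\boldsymbol x}_k-\boldsymbol y_k\|,\qquad \tilde{\boldsymbol x}_k:=\hat{\boldsymbol x}_k-\boldsymbol x,\qquad \varepsilon_k:=\|\tilde{\boldsymbol x}_k\|.$$

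The symbol $O(a_k)$ stands for a quantity of absolute value at most $Ca_k$. The constant $C$ may depend on the parameters and the trajectory, but not on $k$.

### B. Problem Statements

*Problem 2.1 (Localization):* Show that $\varepsilon_k\to0$ exponentially.

*Problem 2.2 (Circumnavigation):* Given $d^*>0$, show that $\delta_k:=d_k-d^*\to0$ exponentially.

### C. Motivation: The Existing Proof

After three lemmas on boundedness and localization, the proof in [3] derives an eventual bound on the reference radius from two further comparison recursions. It then changes coordinates and represents the loop by matrices of averaged Jacobians. These matrices are shown to be nonexpansive in a hexagonal norm by checking vertices, and a second vertex computation shows that products of two of them contract.

Our Lemma 4.1 is a condensed substitute for the three lemmas and the eventual bound. It keeps their order and their starting inequalities. The matrix argument is replaced entirely by the identity (16) and the Lyapunov function (18).

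## III. THE COMPENSATED ALGORITHM

The estimator, controller, and compensator of [3] are

$$\hat{\boldsymbol x}_{k+1}=\hat{\boldsymbol x}_k+k_x(I_2-\boldsymbol\varphi_k\boldsymbol\varphi_k^\top)(\boldsymbol y_k-\hat{\boldsymbol x}_k), \tag{2}$$

$$\boldsymbol u_k=k_c(\hat d_k-r_k)\boldsymbol\varphi_k+k_\omega\bar{\boldsymbol\varphi}_k, \tag{3}$$

$$r_{k+1}=\frac{r_k}{1+k_\zeta(\hat d_k-d^*)/d^*},\qquad r_0=d^*. \tag{4}$$

The compensator state used in [3] is $\hat\zeta_k=d^*-r_k$. Put $\tau_c:=k_cT$ and $\tau_\omega:=k_\omega T$.

*Remark 3.1:* The following continuous-time model motivates the proof but is not used in it. Let $\dot\delta=-\delta+(r-r_\infty)$ and $\dot r=-\kappa r\delta$, and let $H'(r)=(r-r_\infty)/r$. The cross terms then cancel in the derivative of $\delta^2/2+H(r)/\kappa$, leaving $-\delta^2$. In discrete time, convexity of $H$ takes the place of the chain rule, and the gain condition controls the extra terms caused by sampling.

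## IV. STABILITY ANALYSIS

The standing hypotheses are those of [3].

*Assumption 4.1:* $d_0>0$.

*Assumption 4.2:* $k_x\in(0,2)$, $k_\zeta\in(0,1)$, $0<\tau_c\le1$, and $0<\tau_\omega<d^*\sqrt{\tau_c(2-\tau_c)}$.

In all proofs we take $d^*$ as the unit of length, so that $d^*=1$. We abbreviate $\tau:=\tau_c$, $\omega:=\tau_\omega/d^*$, and $\kappa:=k_\zeta$. Since $\boldsymbol y_k-\boldsymbol x$ is parallel to $\boldsymbol\varphi_k$, equations (1)–(4) become

$$d_{k+1}\boldsymbol\varphi_{k+1}=\sigma_k\boldsymbol\varphi_k-\omega\bar{\boldsymbol\varphi}_k,\qquad \sigma_k:=d_k-\tau(\hat d_k-r_k), \tag{5}$$

$$r_k=r_{k+1}(1-\kappa+\kappa\hat d_k), \tag{6}$$

$$\tilde{\boldsymbol x}_{k+1}=A_k\tilde{\boldsymbol x}_k,\qquad A_k:=I_2-k_x\bar{\boldsymbol\varphi}_k\bar{\boldsymbol\varphi}_k^\top. \tag{7}$$

By (5), $d_{k+1}^2=\sigma_k^2+\omega^2>0$. By (6), $0<r_{k+1}\le r_k/(1-\kappa)$. Hence the loop is defined for all $k$.

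The matrix $A_k$ fixes $\boldsymbol\varphi_k$ and multiplies $\bar{\boldsymbol\varphi}_k$ by $1-k_x\in(-1,1)$, so $\varepsilon_k$ is nonincreasing. Finally, the triangle inequality gives $|d_k-\hat d_k|\le\varepsilon_k$, and therefore

$$|\sigma_k-(1-\tau)d_k-\tau r_k|\le\varepsilon_k. \tag{8}$$

**Lemma 4.1.** *Under Asms. 4.1–4.2, the sequences $r_k$ and $d_k$ are bounded, $\varepsilon_k\to0$ exponentially, and*

$$\limsup_{k\to\infty}r_k\le d^*/\gamma,\qquad \gamma:=\tau_c(1-k_\zeta). \tag{9}$$

*Proof:* For $k\ge1$, we have $d_k\ge\sigma_{k-1}$ and $r_{k-1}\ge(1-\kappa)r_k$. Thus (8) gives

$$\hat d_k\ge\tau r_{k-1}-2\varepsilon_{k-1}\ge\gamma r_k-2\varepsilon_{k-1}. \tag{10}$$

Inserting this in (6) yields $r_{k+1}(1-\kappa+\kappa\gamma r_k)\le r_k+2\kappa\varepsilon_{k-1}r_{k+1}$. Since $r_{k+1}\le r_k/(1-\kappa)$,

$$r_{k+1}\le\Big(1+\frac{2\kappa\,\varepsilon_{k-1}}{1-\kappa}\Big)f(r_k),\qquad f(r):=\frac{r}{1-\kappa+\kappa\gamma r}. \tag{11}$$

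As $f\le1/(\kappa\gamma)$, the sequence $r_k$ is bounded. So is $d_k$, because

$$d_{k+1}\le|\sigma_k|+\omega\le(1-\tau)d_k+\tau r_k+\varepsilon_0+\omega.$$

Localization now follows from the usual argument for alternating projections. By (5),

$$|\bar{\boldsymbol\varphi}_k^\top\boldsymbol\varphi_{k+1}|=\omega/d_{k+1}\ge\omega/\sup_j d_j>0. \tag{12}$$

The matrix $A_k$ fixes the multiples of $\boldsymbol\varphi_k$ and strictly shortens every other vector. Hence $\|A_{k+1}A_k\|<1$ whenever $\boldsymbol\varphi_k$ and $\boldsymbol\varphi_{k+1}$ are not parallel. This norm depends continuously on the two bearings, and (12) confines them to a compact set of nonparallel pairs. Therefore $\varepsilon_{k+2}\le\theta\varepsilon_k$ for a constant $\theta<1$.

Lastly, let $R:=\limsup_k r_k$. Since $f$ is continuous and increasing and $\varepsilon_k\to0$, (11) gives $R\le f(R)$, that is, $\gamma R\le1$. ∎

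**Theorem 4.1** ([3, Thm. 4.1]). *Let Asms. 4.1–4.2 hold, and let*

$$0<k_\zeta<\frac{\tau_c}{2+\tau_c}. \tag{13}$$

*Then*

$$r_\infty:=\frac{\sqrt{(d^*)^2-\tau_\omega^2}-(1-\tau_c)d^*}{\tau_c}>0,$$

*and for every $d_0>0$ and $\hat{\boldsymbol x}_0\in\mathbb R^2$ there are $C>0$ and $\lambda\in(0,1)$, which may depend on the initial condition, such that the loop (1)–(4) satisfies*

$$|d_k-d^*|+|r_k-r_\infty|\le C\lambda^k,\qquad k\ge0. \tag{14}$$

*In particular, $\hat\zeta_k\to\zeta_\infty:=d^*-r_\infty=\big(d^*-\sqrt{(d^*)^2-\tau_\omega^2}\,\big)/\tau_c$.*

*Proof:* Put $\sigma_\infty:=\sqrt{1-\omega^2}=1-\tau+\tau r_\infty$ and $\tilde r_k:=r_k-r_\infty$. Asm. 4.2 says that $\sigma_\infty>1-\tau$, so $r_\infty>0$.

Condition (13) is equivalent to $\kappa/\gamma<1/2$. By Lemma 4.1 and (8), there is therefore an $\eta>0$ such that, for all large $k$,

$$\tau\kappa r_k\le\tau/2-\eta,\qquad \sigma_k\ge-\varepsilon_k\ge-\sigma_\infty/2. \tag{15}$$

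It suffices to consider such $k$, since finitely many indices affect only the constant $C$. Part I expresses $\tilde r_{k+2}$ through two consecutive tracking errors, and Part II uses this expression in a Lyapunov argument.

**Part I.** Factoring $d_{k+1}^2-1=\sigma_k^2-\sigma_\infty^2$ gives

$$\sigma_k-\sigma_\infty=g_k\delta_{k+1},\qquad g_k:=\frac{d_{k+1}+1}{\sigma_k+\sigma_\infty}.$$

The denominator lies between $\sigma_\infty/2$ and $d_{k+1}+1$, so $g_k$ is bounded and $g_k\ge1$. Now (8) and (6) give, respectively,

$$\tau\tilde r_k=g_k\delta_{k+1}-(1-\tau)\delta_k+O(\varepsilon_k),\qquad \tilde r_{k+1}=\tilde r_k-\kappa r_{k+1}\delta_k+O(\varepsilon_k).$$

Applying the second relation twice and then the first, we obtain

$$\tau\tilde r_{k+2}=\alpha_k\delta_{k+1}-\beta_k\delta_k+O(\varepsilon_k). \tag{16}$$

The coefficients $\alpha_k:=g_k-\tau\kappa r_{k+2}$ and $\beta_k:=1-\tau+\tau\kappa r_{k+1}$ are bounded. With $b:=1-\tau/2$, the first inequality in (15) gives

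$$\alpha_k\ge b+\eta,\qquad 0\le\beta_k\le b-\eta. \tag{17}$$

**Part II.** Define

$$V_k:=b\,\delta_k^2+\frac{2\tau}{\kappa}H(r_{k+1}),\qquad H(r):=r-r_\infty-r_\infty\ln\frac r{r_\infty}. \tag{18}$$

The function $H$ is convex and nonnegative, with $H(r_\infty)=0$ and $H'(r)=(r-r_\infty)/r$. By convexity and (6),

$$H(r_{k+2})-H(r_{k+1})\le\frac{\tilde r_{k+2}}{r_{k+2}}(r_{k+2}-r_{k+1})=-\kappa\,\tilde r_{k+2}(\hat d_{k+1}-1).$$

Here $\hat d_{k+1}-1=\delta_{k+1}+O(\varepsilon_k)$, and the sequences $\tilde r_k$ and $\delta_k$ are bounded. Using (16), then $2\delta_k\delta_{k+1}\le\delta_k^2+\delta_{k+1}^2$, and then (17), we get

$$
\begin{aligned}
V_{k+1}-V_k&\le b(\delta_{k+1}^2-\delta_k^2)-2\alpha_k\delta_{k+1}^2+2\beta_k\delta_k\delta_{k+1}+O(\varepsilon_k)\\
&\le-(b-\beta_k)\delta_k^2-(2\alpha_k-b-\beta_k)\delta_{k+1}^2+O(\varepsilon_k)\\
&\le-\eta(\delta_k^2+\delta_{k+1}^2)+O(\varepsilon_k).
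\end{aligned} \tag{19}
$$

Since $\sum_k\varepsilon_k<\infty$, the sequence $V_k$ is bounded. As $H(r)\to\infty$ when $r\to0^+$, it follows that $\inf_k r_k>0$.

Convexity also gives $H(r)\le H'(r)(r-r_\infty)=(r-r_\infty)^2/r$. Hence, by (16) and $\varepsilon_k^2\le\varepsilon_0\varepsilon_k$, there is an $M>0$ with

$$V_{k+1}\le M(\delta_k^2+\delta_{k+1}^2+\varepsilon_k).$$

Combining this with (19) yields

$$(1+\eta/M)\,V_{k+1}\le V_k+O(\varepsilon_k).$$

Because $\varepsilon_k$ decays exponentially, so does $V_k$. The same then holds for $\delta_k$ by (18), and for $\tilde r_k$ by (16). This proves (14). ∎

The theorem is now fully proved. Condition (13) served only to give $\limsup_k\kappa r_k<1/2$ in (15), so any sharper form of (9) permits larger gains.

**Corollary 4.1.** *Under Asms. 4.1–4.2, the conclusions of Theorem 4.1 remain true if (13) is replaced by*

$$0<k_\zeta<\frac{2}{3+\sqrt{1+8/\tau_c}}. \tag{20}$$

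*Proof:* Fix $n\ge1$. By (8), $d_{j+1}\ge(1-\tau)d_j+\tau r_j-\varepsilon_j$. Iterate this $n$ times and use $r_{k-j}\ge(1-\kappa)^jr_k$. For $k\ge n$, this gives

$$\hat d_k\ge\gamma_nr_k-(n+1)\varepsilon_{k-n},\qquad \gamma_n:=\tau\sum_{j=1}^n(1-\tau)^{j-1}(1-\kappa)^j.$$

With this inequality in place of (10), the recursion (11) holds with $\gamma_n$ for $\gamma$ and $(n+1)\varepsilon_{k-n}$ for $2\varepsilon_{k-1}$. Hence $\limsup_k r_k\le1/\gamma_n$. Letting $n\to\infty$,

$$\limsup_{k\to\infty}r_k\le\frac1{\gamma_\infty},\qquad \gamma_\infty:=\frac{\tau(1-\kappa)}{\tau(1-\kappa)+\kappa}. \tag{21}$$

The inequality $\kappa/\gamma_\infty<1/2$ reads $2(1-\tau)\kappa^2+3\tau\kappa-\tau<0$, which for $\kappa>0$ is (20). So (15) holds, and the proof of Theorem 4.1 applies unchanged. ∎

*Remark 4.1:* The bound (21) is due to Sui and Deghat, who derive it differently in Part I of their proof. Our proof of Theorem 4.1 needs only the cruder bound (9). The upper limits in (13) and (20) coincide at $\tau_c=1$, and the second is larger for $\tau_c<1$. We do not claim that (20) is optimal.

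*Remark 4.2:* The lemmas of [3] also give explicit state bounds and an explicit localization rate. These are not part of the theorem, and Lemma 4.1 does not reproduce them.

## V. NUMERICAL EXAMPLE

We evaluate the constants for the parameters simulated in [3], namely $d^*=20$ m, $\tau_c=0.5$, $\tau_\omega=15$ m, and $k_\zeta=0.15$. Here $\gamma=0.425$ and $\kappa/\gamma\approx0.353$, so (15) holds with $\eta=0.07$. The limiting correction is $\zeta_\infty\approx13.542$ m, the value reported there. The table compares the two upper limits on $k_\zeta$.

| $\tau_c$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Limit in (13) | 0.333 | 0.200 | 0.0476 | 0.00498 |
| Limit in (20) | 0.333 | 0.281 | 0.167 | 0.0639 |

## VI. CONCLUDING REMARKS

The convergence theorem of Sui and Deghat follows, under its original hypotheses, from a scalar bound on the reference radius and one Lyapunov inequality. The identity (16) serves twice: it makes $V_k$ decrease up to the localization error, and it bounds $V_{k+1}$ by the dissipated terms and that same error. The argument also covers the wider gain range (20). We leave open the exact range of compensator gains for which convergence holds from every initial condition.

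## REFERENCES

[1] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Target localization and circumnavigation using bearing measurements in 2D," in *Proc. 49th IEEE Conf. Decis. Control*, 2010, pp. 334–339.

[2] M. Deghat, I. Shames, B. D. O. Anderson, and C. Yu, "Localization and circumnavigation of a slowly moving target using bearing measurements," *IEEE Trans. Autom. Control*, vol. 59, no. 8, pp. 2182–2188, 2014.

[3] D. Sui and M. Deghat, "Integral compensation for discrete-time bearing-only target localization and circumnavigation," arXiv:2611.10762, 2026.

[4] C. Briat, "A biology-inspired approach to the positive integral control of positive systems – the antithetic, exponential, and logistic integral controllers," arXiv:1912.10468, 2019.

[5] S. A. Kuruklis and G. Ladas, "Oscillations and global attractivity in a discrete delay logistic model," *Quart. Appl. Math.*, vol. 50, pp. 227–233, 1992.

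[6] Á. Garab, V. Jiménez López, and E. Liz, "Global asymptotic stability of a generalization of the Pielou difference equation," *Mediterr. J. Math.*, vol. 16, Art. no. 93, 2019.

[7] V. Volterra, *Leçons sur la théorie mathématique de la lutte pour la vie*. Paris: Gauthier-Villars, 1931.

[8] Y. Enatsu, Y. Nakata, and Y. Muroya, "Global stability for a class of discrete SIR epidemic models," *Math. Biosci. Eng.*, vol. 7, no. 2, pp. 347–361, 2010.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Upper Saddle River, NJ: Prentice Hall, 2002.
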